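# Truncated Linear Regression with Fourier and Hadamard Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

In truncated linear regression, a sample $(A_i,y_i)$ with $y_i=A_ix^*+\eta_i$ is seen only when $y_i$ lies in a set $S$. Daskalakis, Rohatgi and Zampetakis showed that if the rows $A_i$ are Gaussian, then a $k$-sparse $x^*\in\mathbb R^n$ can be recovered from $m$ such samples with squared error $O((k\log n)/m)$, as if there were no truncation. We show that this fails for the standard fast ensembles of compressed sensing, and we determine what replaces it.

Let $S$ be a fixed symmetric interval, let the noise have variance $1$, and let $\|x^*\|_2\le R$. Hadamard measurements with random column signs have a phase transition at $R=1$: up to lower-order factors, the minimax squared error is $k/m$ for $R\le1$ and $\min\{(k/m)^{1/R^2},k^{R^2}/m\}$ for $R>1$. Fourier measurements have sample complexity $\exp(\Theta(R\sqrt k))\log n$, and on them the truncated LASSO needs $\exp(\Omega(k))$ samples. Plain Hadamard measurements need $\exp((\frac12+o(1))R^2k)$ samples. The lower bounds are unconditional, and they hold even when 99% of the samples survive.

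## 1 Introduction

In sparse linear regression we observe $m$ pairs $(A_i,y_i)$ with $y_i=A_ix^*+\eta_i$, and we want to estimate the $k$-sparse vector $x^*\in\mathbb R^n$. With standard Gaussian rows and noise, the LASSO has squared error $O((k\log n)/m)$. Gaussian matrices are costly to store and apply, so compressed sensing often uses random rows of a Fourier or Hadamard transform instead, sometimes after flipping the column signs at random [2]. These ensembles have the restricted isometry property once $m\ge k\operatorname{polylog}n$ [9, 17], and so the LASSO has the same guarantee on them [4].

Measurement devices also saturate. Discarding the saturated measurements leads to *truncated* regression, in which a sample is kept only if $y_i\in S$. Daskalakis, Rohatgi and Zampetakis [6, Theorem 3.1] proved that, for Gaussian rows, truncation costs only a constant factor whenever a constant fraction of the samples survive. Their estimator, the *truncated LASSO*, minimizes the $\ell_1$-penalized negative log-likelihood. Since compressed sensing with saturation is one of their main applications, it is natural to ask whether the Gaussian rows can again be replaced by a fast ensemble.

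Earlier work does not settle this. Positive results for non-Gaussian truncated regression impose conditions on the covariates that survive [3, 5], or assume sub-Gaussian covariates [12]. In signal processing, Gaussian matrices are known to tolerate the loss of saturated measurements [13]. For clipped Fourier-sparse signals there are algorithms [21] and coherence-based guarantees [19].

The closest negative result is due to Abdalla, Freeman, Ramos and Taylor [1, Theorem 1.2]. They show that the unit ball of a subspace of $L^2$ can be stably declipped at some level exactly when the $L^1$ and $L^2$ norms are equivalent on it. For Fourier-sparse signals this equivalence degrades with $k$. Their criterion is qualitative, and it gives no sample complexity or error rate under noise.

**Our contribution.** We find the minimax error of truncated sparse regression for three fast ensembles. Fix any $S=[-\tau,\tau]$ with $\tau\ge1$ and any bound $R$ on $\|x^*\|_2$.

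| Measurements | Minimax squared error | Reference |
|---|---|---|
| Gaussian | $O((k\log n)/m)$ | [6] |
| Randomized Hadamard, $R\le1$ | $k/m$ | Theorem 3.1 |
| Randomized Hadamard, $R>1$ | $\min\{(k/m)^{1/R^2},\ k^{R^2}/m\}$ | Theorem 3.1 |
| Fourier | $e^{\Theta(R\sqrt k)}(\log n)/m$ | Theorem 3.2 |
| Hadamard | $e^{(1/2+o(1))R^2k}/m$ | Theorem 3.5 |

Each entry is capped at the trivial value $R^2$. The randomized Hadamard entries are tight up to a factor $k^{o(1)}\log^4n$, and the last entry up to a factor $\log n$.

So ensembles that are interchangeable without truncation behave very differently with it. Random signs remove the exponential loss, but they restore the Gaussian exponent only when the signal is no stronger than the noise. Our upper bounds serve to show that the lower bounds are tight. We do not claim that they can be attained in polynomial time.

### 1.1 Overview of proofs and techniques

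The analysis in [6] uses a strong isometry property of Gaussian matrices: every constant fraction of the rows sees a constant fraction of the energy of a sparse vector. For fast ensembles, a sparse vector can put nearly all its energy on a few rows, and truncation can remove exactly those rows. Gaussian noise works against this, since a row with mean $v$ still survives with probability about $e^{-v^2/2}$. The rates come from balancing the two effects.

1. **Random signs.** With random signs, about an $e^{-v^2/2R^2}$ fraction of the rows have mean near $v$. If the support is a subspace, the rows fall into $k$ cells that must be estimated separately. A cell at level $v$ is never observed when $(m/k)e^{-v^2/2}<1$. These cells make up a $(k/m)^{1/R^2}$ fraction of the total.

2. **Hiding one Fourier signal under another.** A signal of norm $R$ can have height $v$ on an arc of length about $R^2/v^2$. A Dolph–Chebyshev window [7] with $k$ terms is concentrated on that arc up to an error $e^{-\Omega(kR^2/v^2)}$. The two sources of information balance at $v^2\approx R\sqrt k$. Exponential concentration of band-limited signals is classical [18], as is the comb signal [8] that we use for plain Hadamard measurements.

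3. **One estimator for all upper bounds.** Bounding the information in every direction by that of the worst retained row would give the exponent $1/(1+R^2)$ in place of $1/R^2$. We use a loss that weights each sample by the inverse of its density, so that only the *average* inverse survival probability matters. Slow rates caused by heavy-tailed inverse weights are known in other settings [11].

4. **No better hiding place.** For the Fourier upper bound, we must rule out frequency sets that concentrate much better than consecutive frequencies do. An inequality of Nazarov [16] does this, and we include a short proof of it.

## 2 Truncated regression with orthonormal systems

**Notation.** Let $\varphi$ be the standard normal density. The numbers $R>0$ and $\tau\ge1$ are fixed, and all results are for $k$ larger than a constant depending on them. Constants $c,C,C_1,\dots$ may depend on $R$ and $\tau$ unless they are called absolute. Let $S=[-\tau,\tau]$ and $\gamma(u)=\int_S\varphi(y-u)\,dy$. The function $\gamma$ is even, $1$-Lipschitz and decreasing in $|u|$. By the Gaussian tail bound,
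$$\gamma(u)\le e^{-v^2/2+\tau v}\qquad\text{whenever }|u|\ge v\ge0.\tag{1}$$

### 2.1 Model

Let $\chi_1,\dots,\chi_n$ be orthonormal functions on a probability space $(\Omega,\nu)$, with $|\chi_j|\le\sqrt2$. Put $f_x=\sum_jx_j\chi_j$, so that $\|f_x\|_2=\|x\|_2$. The unknown vector $x^*$ lies in
$$\mathcal X=\{x\in\mathbb R^n:\ |\operatorname{supp}x|\le k,\ \|x\|_2\le R\}.$$
Each of the $m$ independent samples is generated as follows.

1. Draw $t\sim\nu$. The measurement row is $(\chi_1(t),\dots,\chi_n(t))$.
2. Draw $\eta\sim N(0,1)$ and set $y=f_{x^*}(t)+\eta$.
3. Output $(t,y)$ if $y\in S$, and start again otherwise.

This is the model of [6] with a different law for the rows. A sample has density
$$q_x(t,y)=\frac{\varphi(y-f_x(t))}{\alpha(x)},\qquad \alpha(x)=\int\gamma(f_x)\,d\nu,$$
with respect to $\mu=\nu\otimes\mathrm{Leb}$ on $\Omega\times S$. We study three systems.

- **Fourier.** Here $n=2N+1$, $t$ is uniform on the circle $[-\pi,\pi)$, and the functions are $1$, $\sqrt2\cos jt$ and $\sqrt2\sin jt$ for $1\le j\le N$.
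- **Hadamard.** Here $n=2^d$, $t$ is uniform on $\{0,1\}^d$, and $\chi_j(t)=(-1)^{\langle j,t\rangle}$ for $j\in\{0,1\}^d$.
- **Randomized Hadamard.** Here $\chi_j(t)=\xi_j(-1)^{\langle j,t\rangle}$. The independent uniform signs $\xi_j$ are drawn once, after $x^*$ is fixed, and the estimator knows them.

The constant survival probability assumption of [6] holds automatically. By Chebyshev's inequality,
$$\alpha(x)\ge\tfrac34\gamma(2R+2)\qquad\text{whenever }\|x\|_2\le R+1.\tag{2}$$
Also $\alpha(x)\ge1-(1+R^2)/\tau^2$ on $\mathcal X$, which exceeds $0.99$ for large $\tau$.

The *minimax squared error* $\mathcal E$ is the infimum of $\varepsilon^2$ such that some estimator satisfies $\Pr[\|\hat x-x^*\|_2\le\varepsilon]\ge0.9$ for every $x^*\in\mathcal X$. The probability includes the signs when they are present. Trivially $\mathcal E\le R^2$.

## 3 Minimax rates

### 3.1 Randomized Hadamard measurements

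**Theorem 3.1.** *Let $n\ge k$ and $m\ge k$, and put*
$$\Psi=\begin{cases}k/m,&R\le1,\\ \min\{(k/m)^{1/R^2},\ k^{R^2}/m\},&R>1.\end{cases}$$
*For randomized Hadamard measurements,*
$$e^{-C\sqrt{\log k}}\,\Psi\ \le\ \mathcal E\ \le\ e^{C\sqrt{\log k}}\,\Psi\log^4n.$$

For example, take $R^2=2$, $m=k^2$ and $n\approx k^3$. The minimax squared error is $k^{-1/2+o(1)}$, while Gaussian rows give $k^{-1+o(1)}$. The lower bound needs no special amplitudes: it holds for Gaussian coefficients on a known support.

### 3.2 Fourier measurements

**Theorem 3.2.** *There are absolute constants $c_0,C_0>0$ such that, for Fourier measurements with $n\ge k^2$ and any $m\ge1$,*
$$c_0\min\Big\{R^2,\ \frac{e^{c_0R\sqrt k}\log n}{m}\Big\}\ \le\ \mathcal E\ \le\ \frac{e^{C_0R\sqrt k}\log n}{m}.$$

This applies to every fixed $R>0$, even when the signal is far weaker than both the noise and the saturation level. Choosing the measurement times and keeping the saturated readings does not remove the barrier.

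**Proposition 3.3.** *Let $n\ge k^2$. Suppose an algorithm adaptively chooses times $t$ and observes $f_{x^*}(t)+\eta$ clipped to $[-\tau,\tau]$, with fresh noise each time. If it has error less than $R/4$ with probability $0.9$ for every $x^*\in\mathcal X$, then it needs at least $0.8\,e^{R\sqrt k/32}$ queries.*

The estimator of [6] does much worse than Theorem 3.2 allows. Up to an additive constant, its objective is
$$\frac1m\sum_{i=1}^m\Big[\tfrac12(f_x(t_i)-y_i)^2+\log\gamma(f_x(t_i))\Big]+\lambda\|x\|_1,\qquad x\in\mathbb R^n.\tag{3}$$

**Theorem 3.4.** *There is an absolute constant $c_1>0$ with the following property. For Fourier measurements with $n\ge k^2$, there is $x^*\in\mathcal X$ such that if $m\le e^{c_1R^2k}$, then with probability at least $0.9$, for every $\lambda\ge e^{-k/4}$, every minimizer $\hat x$ of (3) has $\|\hat x-x^*\|_2>c_1R$.*

The choice $\lambda\asymp\sqrt{(\log n)/m}$ of [6] lies in this range whenever $m\le e^{k/3}$.

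### 3.3 Hadamard measurements

**Theorem 3.5.** *Let $k\le n$ be powers of two. For Hadamard measurements and any $m\ge1$,*
$$\min\Big\{R^2,\ \frac{e^{R^2k/2-C\sqrt k}}{m}\Big\}\ \le\ \mathcal E\ \le\ \frac{e^{R^2k/2+C\sqrt k}\log n}{m}.$$

## 4 The estimator

The estimator has parameters $B\ge1$ and $v\ge0$. Put $\theta=\varphi(\tau+v)$ and $\mathcal X_B=\{x\in\mathcal X:\|f_x\|_\infty\le B\}$. Given samples $z_i=(t_i,y_i)$, let $\hat x$ minimize
$$\hat L(x)=\frac1m\sum_{i=1}^m\frac1{q_x(z_i)+\theta}+\int\Big(\frac{\theta}{q_x+\theta}+\log(q_x+\theta)\Big)d\mu$$
over the compact set $\mathcal X_B$.

This loss is a proper scoring rule of Bregman type [10]. Its expected excess is the Itakura–Saito divergence between $q_{x^*}+\theta$ and $q_x+\theta$. That divergence depends only on the ratio of its arguments, so rarely observed rows count as much as common ones. The floor $\theta$ limits the variance without biasing the population minimizer.

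**Proposition 4.1.** *Let $x^*\in\mathcal X_B$ and $0<\rho\le1$. Write $f^*=f_{x^*}$ and put*
$$G=\{t:|f^*(t)|\le v\},\qquad V=\int\exp\Big(\tfrac12\big(\tau+\min\{|f^*|,v\}\big)^2\Big)d\nu.$$
*With probability at least $0.99$, the error $\Delta=f_{\hat x}-f^*$ satisfies at least one of*
$$\text{(a)}\ \ \int_G\Delta^2d\nu<\rho\|\Delta\|_2^2,\qquad\qquad\text{(b)}\ \ \|\Delta\|_2^2\le\frac{CB^6V}{\rho^2}\cdot\frac{k\log n}{m}.$$

See Appendix C for the proof.

## 5 Main lemmas and proofs

### 5.1 Lower bounds

The first lemma says that a difference between two signals is visible only where one of them is likely to survive. The second describes the window. Both are proved in Appendix E.

**Lemma 5.1.** *If $\|x\|_2\le R+1$, $f=f_x$ and $f'=f_{x'}$, then*
$$\mathrm{KL}(q_x\|q_{x'})\le C\int(f-f')^2(\tau+|f|+|f'|)^2\max\{\gamma(f),\gamma(f')\}\,d\nu.$$

**Lemma 5.2** (Dolph–Chebyshev window)**.** *For every integer $D\ge1$ and $0<b\le1$, there is a cosine polynomial $g$ of degree $D$ such that $g\ge1$ on $[-b,b]$, $|g|\le1$ elsewhere on the circle, and $\|g\|_2\ge\|g\|_1\ge e^{Db}/(4D+2)$.*

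We combine these with two standard facts [20]. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Fano's inequality states that any test among $M$ laws with pairwise divergence at most $\kappa$ has average error at least $1-(\kappa+\log2)/\log M$. Appendix A proves the two Hadamard lower bounds. Appendix B proves the lower bound of Theorem 3.2, Proposition 3.3 and Theorem 3.4.

### 5.2 Upper bounds

For each system, it remains to bound $V$ and to deal with alternative (a).

**Proof of the upper bound in Theorem 3.1.** For each $t$, Hoeffding's inequality over the signs gives $\Pr[|f^*(t)|>s]\le2e^{-s^2/2R^2}$. With $Y=\min\{|f^*(t)|,v\}$, it follows that
$$\mathbb E\,e^{Y^2/2}=1+\int_0^vse^{s^2/2}\Pr[|f^*(t)|>s]\,ds\le1+v^2e^{(1-1/R^2)_+v^2/2}.$$
Take $B=\max\{1,R\sqrt{2\log(200n)}\}$ and $\rho=1/2$. By a union bound and Markov's inequality, with probability at least $0.97$ over the signs,
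$$\|f^*\|_\infty\le B,\qquad\nu(G^c)\le200e^{-v^2/2R^2},\qquad V\le e^{C(1+v)}e^{(1-1/R^2)_+v^2/2}.$$
Fix such signs and apply Proposition 4.1.

If $R\le1$ or $m/k\ge k^{R^2}$, choose $v^2=2R^2\log(800k)$, so that $\nu(G^c)\le1/(4k)$. Since $\Delta$ has at most $2k$ terms, $\|\Delta\|_\infty^2\le2k\|\Delta\|_2^2$. Hence (a) is impossible, and (b) is the claimed bound.

Otherwise choose $v^2=2\log(m/k)\le2R^2\log k$. Now $\Psi=(k/m)^{1/R^2}$, and (b) is again the claimed bound. If (a) holds, then $\|\Delta\|_2^2\le2\int_{G^c}\Delta^2d\nu\le1600B^2\Psi$, which also suffices. ∎

**Proof of the upper bound in Theorem 3.5.** Take $B=v=R\sqrt k$ and $\rho=1$. Then $\mathcal X_B=\mathcal X$ and $G=\Omega$, so (a) is impossible. Finally $V\le e^{(\tau+R\sqrt k)^2/2}$. ∎

For the Fourier system we need the following inequality, which Appendix D derives from the usual Turán–Nazarov inequality.

**Lemma 5.3** (Nazarov [16])**.** *There is an absolute constant $K$ with the following property. If $g(t)=\sum_{j=1}^\ell c_je^{in_jt}$ with integers $n_j$, and $E$ is a subset of the circle with $\nu(E)=\varepsilon\le2/3$, then*
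$$\int_{E^c}|g|^2d\nu\ge e^{-K\ell\varepsilon}\|g\|_2^2.$$

**Proof of the upper bound in Theorem 3.2.** Take $B=R\sqrt{2k}$, so that $\mathcal X_B=\mathcal X$, and take $v^2=R\sqrt k$. Chebyshev's inequality gives $\nu(G^c)\le R/\sqrt k$. The function $\Delta$ has at most $4k$ complex frequencies, so Lemma 5.3 rules out (a) for $\rho=e^{-4KR\sqrt k}$. Since $V\le e^{\tau^2+R\sqrt k}$, alternative (b) gives the theorem with $C_0=8K+2$. ∎

## A Lower bounds for Hadamard measurements

Let $k$ be a power of two, and let $U$ be the set of indices $j\in\{0,1\}^d$ that vanish outside the first $\log_2k$ bits. The first $\log_2k$ bits of $t$ split $\Omega$ into $k$ equal *cells*. For any column signs, the functions $f_x$ with $\operatorname{supp}x\subseteq U$ are exactly the functions that are constant on cells. If $F_1,\dots,F_k$ are the cell values, then $x\mapsto F/\sqrt k$ is an orthogonal map.

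### A.1 The lower bound in Theorem 3.1

Rounding $k$ down to a power of two changes $\Psi$ by a constant factor, so we assume that $k$ is a power of two. Put $M=\min\{m/k,k^{R^2}\}$ if $R>1$, and $M=1$ otherwise. In both cases $\Psi=(k/m)M^{1-1/R^2}$.

**The prior.** Let $\sigma^2=R^2(1-1/\log k)$. Draw $x^*$ with independent $N(0,\sigma^2/k)$ coordinates on $U$ and zeros elsewhere. By Chebyshev's inequality, $x^*\in\mathcal X$ with probability at least $0.99$. The cell values $F_i$ are independent $N(0,\sigma^2)$ variables, and they are independent of $\xi$. Given an estimator $\hat x$, let $\hat F_i$ be the average of $f_{\hat x}$ on cell $i$. Then
$$\|\hat x-x^*\|_2^2\ge\frac1k\sum_i(\hat F_i-F_i)^2.$$

**The level.** Put $v=(\sqrt{2\log M}-3)_+$ and $p=\sigma^{-1}\varphi((v+2)/\sigma)$. Since $\log M\le R^2\log k$, the definition of $p$ and (1) give
$$p\ge e^{-C\sqrt{\log k}}M^{-1/R^2},\qquad\gamma(v)\le e^{C\sqrt{\log k}}/M.\tag{4}$$
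Moreover $kp\to\infty$. This is clear if $v=0$. Otherwise $v+2\le R\sqrt{2\log k}-1$, and so
$$\frac{(v+2)^2}{2\sigma^2}\le\log k-\frac{\sqrt{2\log k}}{R}+O(1).$$

**Hidden bits.** Let $\delta\in(0,1]$ be chosen below. If $W$ is uniform on $[v,v+1]$ and $b$ is an independent fair bit, then $W+\delta b$ has density at most $1$ and is supported on $[v,v+2]$. On that interval the $N(0,\sigma^2)$ density is at least $p$. We may therefore generate each $F_i$ as follows. With probability $p$, the cell is *active* and $F_i=W_i+\delta b_i$. Otherwise $F_i$ is drawn from the remaining part of the Gaussian law.

Reveal to the estimator the signs, the set $J$ of active cells, the $W_i$, and all inactive values. Given this information, the bits $(b_i)_{i\in J}$ are independent and uniform. With probability at least $0.98$, the revealed information is such that $|J|\ge kp/2$ and every setting of the bits gives a signal of norm at most $R+1$. Condition on such information.

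By Lemma 5.1 and (4), the laws of one sample under two settings that differ in one bit have divergence at most
$$C\frac{\delta^2}{k}(\tau+2v+4)^2\gamma(v)\le e^{C_1\sqrt{\log k}}\frac{\delta^2}{kM}.$$
Choose $\delta^2=e^{-C_1\sqrt{\log k}}\,kM/(50m)$. This is at most $1$ because $M\le m/k$. By Pinsker's inequality, the laws of all $m$ samples are then within total variation $0.1$. So any guess for any one bit is wrong with probability at least $0.45$.

Guess $b_i$ by rounding $\hat F_i$ to the nearer of $W_i$ and $W_i+\delta$. The fraction of wrong guesses has mean at least $0.45$, so it is at least $1/4$ with probability at least $4/15$. Each wrong guess forces $|\hat F_i-F_i|\ge\delta/2$. Hence, with overall probability at least $0.98\cdot\frac4{15}-0.01>0.1$, we have both $x^*\in\mathcal X$ and
$$\|\hat x-x^*\|_2^2\ge\frac{p\delta^2}{32}\ge e^{-C\sqrt{\log k}}\,\frac km\,M^{1-1/R^2}.$$
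So for some fixed $x^*\in\mathcal X$, the error is this large with probability greater than $0.1$. ∎

### A.2 The lower bound in Theorem 3.5

Let $H$ be one cell and let $a=R\sqrt k$. The signals $s\mathbf 1_H$ with $|s|\le a$ come from vectors in $\mathcal X$. Put $\Lambda=e^{a^2/2-C_2\sqrt k}$. For large $C_2$, Lemma 5.1 and (1) give the following bounds for one sample.

- The signals $\pm a\mathbf 1_H$ are at distance $2R$ and have divergence at most $1/\Lambda$.
- For $0<\delta\le1$, the signals $a\mathbf 1_H$ and $(a-\delta)\mathbf 1_H$ are at distance $\delta/\sqrt k$ and have divergence at most $\delta^2/\Lambda$.

Use the first pair if $m\le\Lambda$, and otherwise use the second with $\delta^2=\Lambda/m$. The two laws of the data are then within total variation $\sqrt{1/2}<0.8$, so no test is correct with probability $0.9$ under both. Hence $\mathcal E\ge\min\{R^2,\Lambda/(4km)\}$. ∎

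## B Lower bounds for Fourier measurements

For an integer $r\ge1$, define the *mask*
$$\phi_r(t)=\frac R{\sqrt{2r}}\sum_{j=1}^r\cos jt.$$
It has norm $R/2$. Since $\cos1>1/2$,
$$\phi_r\ge R\sqrt{r/8}\qquad\text{on }I_r=[-1/r,1/r].\tag{5}$$

### B.1 The lower bound in Theorem 3.2, and Proposition 3.3

Put $L=R\sqrt k$, $r=\lceil\sqrt k/R\rceil$, $D=\lfloor k/4\rfloor$ and $v=R\sqrt{r/8}$. For large $k$ we have $r\le D$, $D/r\ge L/5$ and $v\ge4\tau$. Since $v^2\ge L/8$,
$$\gamma(v)\le\Pr[v+\eta\le\tau]\le e^{-v^2/4}\le e^{-L/32}.\tag{6}$$
Take the window $g$ of Lemma 5.2 with degree $D$ and $b=1/r$, and let $\tilde g=g/\|g\|_2$. Then $\tilde g\ge0$ on $I_r$, and $|\tilde g|\le e^{-L/6}$ off $I_r$.

Let $M=\lfloor(N-D)/(2D+1)\rfloor$. Since $n\ge k^2$, we have $\log M\ge\frac13\log n$. For $0<\delta\le R/3$ and $1\le l\le M$, define
$$f_l(t)=\phi_r(t)+\delta\,\tilde g(t)\big(1+\cos((2D+1)lt)\big).$$
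The function $\tilde g$ and the functions $\tilde g(t)\cos((2D+1)lt)$ have pairwise disjoint spectra, and each of the latter has squared norm $1/2$. So the $f_l$ are at pairwise distance $\delta$. Each $f_l$ has degree at most $N$, at most $3D+2\le k$ nonzero coefficients, and norm at most $R/2+\delta\sqrt{3/2}\le R$.

On $I_r$, every $f_l$ is at least $v$. Off $I_r$, any two of them differ by at most $2\delta e^{-L/6}$. Also $\|f_l\|_\infty\le R\sqrt{2k}$. By Lemma 5.1 and (6), the pairwise divergences for one sample are at most
$$Ck\delta^2\big(e^{-L/32}+4e^{-L/3}\big)\le\delta^2e^{-L/40}.$$
Choose $\delta^2=\frac1{12}\min\{R^2,e^{L/40}(\log n)/m\}$. The divergences for $m$ samples are then at most $\frac14\log M$, so by Fano's inequality every test errs with average probability at least $1/2$. Hence $\mathcal E\ge\delta^2/4$, which is the lower bound with $c_0=1/48$. ∎

**Proof of Proposition 3.3.** Consider the signals $\phi_r$ and $\phi_r+\frac R2\tilde g$. Both are admissible, and they are at distance $R/2$. At every $t$, their clipped readings are within total variation $e^{-L/32}$. On $I_r$ this follows from (6), since both readings equal $\tau$ unless $v+\eta<\tau$. Off $I_r$ it holds because the means differ by at most $\frac R2e^{-L/6}$.

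Couple the two executions one query at a time. After $T$ queries, they differ with probability at most $Te^{-L/32}$. Success on both signals requires this probability to be at least $0.8$. ∎

### B.2 Proof of Theorem 3.4

We find a direction that is almost invisible to the data and that decreases the $\ell_1$ norm of every vector near $x^*$. Let $c_1=1/20000$ and $r=\lfloor k/200\rfloor$, and define $x^*\in\mathcal X$ by
$$f_{x^*}(t)=\phi_r(t)+\frac R{200\sqrt k}\sum_{j=1}^k\sqrt2\cos jt.$$
By (5), $f_{x^*}\ge R\sqrt{r/8}-R\sqrt{2k}/200\ge R\sqrt k/60$ on $I_r$. By (1) and (2), a sample lands in $I_r$ with probability at most $e^{-2c_1R^2k}$. So with probability at least $0.9$, none of the $m$ samples does. Assume this from now on.

**The direction.** Take the window $g$ of Lemma 5.2 with degree $N$ and $b=1/k$, and let $\bar g=g/\|g\|_1$. Outside $[-1/k,1/k]$ we have $|\bar g|\le\zeta:=2ne^{-N/k}$, and $\zeta\le e^{-k/3}$ because $n\ge k^2$. The coefficients $\bar g_j=\int\bar g(t)\cos jt\,d\nu$ satisfy $|\bar g_j|\le1$. For $1\le j\le k$, they also satisfy $\bar g_j\ge\frac12(1-\zeta)-\zeta\ge\frac13$.

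Let $W$ be a sum of two independent uniform variables on $[-\frac1{4r},\frac1{4r}]$, and put $h(t)=\mathbb E\,\bar g(t-W)$. Then $|h|\le\zeta$ off $I_r$, and
$$h(t)=\bar g_0+2\sum_{j=1}^Nh_j\cos jt,\qquad h_j=\bar g_j\Big(\frac{\sin(j/4r)}{j/4r}\Big)^2.$$
We have $0\le h_j\le1$ for $j\le k$, and $h_j\ge1/6$ for $j\le2r$. Therefore
$$\sum_{j=1}^kh_j\ge\frac r3,\qquad\sum_{j>k}|h_j|\le\frac{16r^2}k\le0.08\,r.$$
Let $d\in\mathbb R^n$ be the coefficient vector of $h$.

**Descent.** Suppose that $\|x-x^*\|_2\le c_1R$. Each of the $k$ nonzero coordinates of $x^*$ is at least $R/(200\sqrt k)$. So $x$ is positive on all but at most $k/10^4\le r/20$ of these coordinates. The right derivative of $\|x-sd\|_1$ at $s=0$ is therefore at most
$$1+\sqrt2\Big(-\frac r3+2\cdot\frac r{20}+0.08\,r\Big)\le-1.$$
The derivative of $\frac12(u-y)^2+\log\gamma(u)$ in $u$ is $\mathbb E[u+\eta\mid u+\eta\in S]-y$, which lies in $[-2\tau,2\tau]$. So the first term of (3) has derivative at most $2\tau\zeta<\lambda$ in the direction $-d$. The objective strictly decreases in this direction, and $x$ is not a minimizer. ∎

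## C Analysis of the estimator

We prove Proposition 4.1. Write $q_*=q_{x^*}$, and let $P$ and $P_m$ denote the true and empirical expectations. For $x\in\mathcal X_B$, put
$$\Delta_x=f_x-f^*,\qquad w=\frac1{q_*+\theta},\qquad s_x=\log\frac{q_*}{q_x},\qquad u_x=\log\frac{q_*+\theta}{q_x+\theta}.$$
Explicitly,
$$s_x(t,y)=\Delta_x(t)\big(f^*(t)-y\big)+\tfrac12\Delta_x(t)^2+\log\frac{\alpha(x)}{\alpha(x^*)}.\tag{7}$$
At a fixed point $(t,y)$, the value $u_x$ is a function of $s_x$ that vanishes at $0$. Its derivative at $s$ is
$$\frac{q_*e^{-s}}{q_*e^{-s}+\theta}\in(0,1).\tag{8}$$

**A Lipschitz minorant.** Let $h(u)=e^u-1$ for $u\le1$, and $h(u)=eu-1$ for $u>1$. Then $h$ is $e$-Lipschitz, $h(u)\le e^u-1$, and $h(u)-u\ge\frac13\min\{u^2,1\}$. Using $1/(q_x+\theta)=we^{u_x}$ and $(q_*+\theta)w=1$, we get
$$\begin{aligned}\hat L(x)-\hat L(x^*)&=P_m[w(e^{u_x}-1)]+\int\big(\theta w(e^{u_x}-1)-u_x\big)d\mu\\&\ge(P_m-P)[w\,h(u_x)]+\int\big(h(u_x)-u_x\big)d\mu.\end{aligned}\tag{9}$$

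**Curvature.** On $G\times S$ we have $q_*\ge\theta$, so (8) is at least $1/4$ for $s\le1$. Hence $|u_x|\ge\frac14\min\{|s_x|,1\}$ there.

For fixed $t$, (7) is affine in $y$ with slope $-\Delta_x(t)$. So $|s_x|\ge|\Delta_x(t)|/2$ outside an interval of length $1$, while $S$ has length at least $2$. Since $|\Delta_x|\le2B$ and $B\ge1$,
$$\int\big(h(u_x)-u_x\big)d\mu\ge\frac1{48}\int_G\min\Big\{\frac{\Delta_x^2}4,1\Big\}d\nu\ge\frac1{192B^2}\int_G\Delta_x^2\,d\nu.\tag{10}$$

**Fluctuations.** Let $Z(\delta)$ be the supremum of $|(P_m-P)[w\,h(u_x)]|$ over $x\in\mathcal X_B$ with $\|x-x^*\|_2\le\delta$. Write $w_i=w(z_i)$, and let $\epsilon_i$ be independent uniform signs.

We use the contraction principle [14, Theorem 4.12]. It implies that for $\ell$-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$ and any bounded $T\subset\mathbb R^m$,
$$\mathbb E_\epsilon\sup_{a\in T}\Big|\sum_i\epsilon_iw_i\psi_i(a_i)\Big|\le2\ell\,\mathbb E_\epsilon\sup_{a\in T}\Big|\sum_i\epsilon_iw_ia_i\Big|.$$
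This weighted form follows by applying the unweighted one to $a\mapsto w_i\psi_i(a/w_i)$.

Symmetrization, contraction and (8) give $\mathbb EZ(\delta)\le\frac{4e}m\,\mathbb E\sup_x|\sum_i\epsilon_iw_is_x(z_i)|$. The first two terms of (7) form a $(3B+\tau)$-Lipschitz function of $\Delta_x(t)\in[-2B,2B]$ that vanishes at $0$. The last term does not depend on the sample, and it is at most $C\delta$ in absolute value, by (2) and because $\gamma$ is $1$-Lipschitz. A second contraction gives
$$\mathbb EZ(\delta)\le\frac{CB}m\,\mathbb E\sup_x\Big|\sum_i\epsilon_iw_i\Delta_x(t_i)\Big|+\frac{C\delta}m\,\mathbb E\Big|\sum_i\epsilon_iw_i\Big|.$$

We have $\|x-x^*\|_1\le\sqrt{2k}\,\delta$. The sub-Gaussian maximal inequality gives
$$\mathbb E_\epsilon\max_j\Big|\sum_i\epsilon_iw_i\chi_j(t_i)\Big|\le\Big(4\log(2n)\sum_iw_i^2\Big)^{1/2}.$$
Since $q_*+\theta\ge\varphi(\tau+\min\{|f^*|,v\})$, we also have $Pw^2\le\int w\,d\mu\le CV$. By Jensen's inequality,
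$$\mathbb EZ(\delta)\le\Gamma\delta,\qquad\Gamma=CB\sqrt{Vk(\log n)/m}.$$

**Conclusion.** Put $\kappa=\rho/(192B^2)$ and $\delta_0=400\Gamma/\kappa$. By Markov's inequality,
$$\sum_{l\ge0}\Pr\big[Z(2^{l+1}\delta_0)\ge\kappa4^l\delta_0^2\big]\le\frac{4\Gamma}{\kappa\delta_0}=0.01.$$
So with probability at least $0.99$, every $x\in\mathcal X_B$ with $\|\Delta_x\|_2>\delta_0$ has $|(P_m-P)[w\,h(u_x)]|<\kappa\|\Delta_x\|_2^2$. If such an $x$ also has $\int_G\Delta_x^2d\nu\ge\rho\|\Delta_x\|_2^2$, then (9) and (10) give $\hat L(x)>\hat L(x^*)$. Hence the minimizer satisfies either (a) or $\|\Delta\|_2\le\delta_0$, and the latter is (b). ∎

## D Sparse polynomials outside a small set

We prove Lemma 5.3. The Turán–Nazarov inequality [15] states that, for an absolute constant $K_0\ge1$, every $\ell$-term trigonometric polynomial $g$ and every set $F$ of positive measure satisfy
$$\|g\|_\infty\le(K_0/\nu(F))^{\ell-1}\sup_F|g|.$$
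Let $K=6\log(6K_0)$.

**Base cases.** Suppose that $1/3\le\varepsilon\le2/3$. The set $F$ of points of $E^c$ where $|g|^2\le6\int_{E^c}|g|^2d\nu$ has measure at least $1/6$. Hence $\|g\|_2^2\le(6K_0)^{2\ell}\int_{E^c}|g|^2d\nu$, which implies the claim. The case $\varepsilon=0$ is trivial. For $\ell=1$, the claim is $1-\varepsilon\ge e^{-K\varepsilon}$, which holds on $[0,2/3]$.

**Splitting by parity.** We induct on $\ell$. Let $g$ have exactly $\ell\ge2$ terms, and let $0<\varepsilon<1/3$. The minimum of $\int_{E^c}|g|^2d\nu$ over sets of measure $\varepsilon$ depends only on the distribution of $|g|$. Shifting the frequencies, or dividing them by a common factor, preserves this distribution. So we may assume that one frequency is $0$ and that the frequencies have greatest common divisor $1$. Then both parities occur. Write $g=g_0+g_1$ for the two parity classes, labelled so that their numbers of terms satisfy $\ell_0\ge\ell_1\ge1$.

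For $i=0,1,2$, let $F_i$ be the set of $t$ such that exactly $i$ of the points $t,t+\pi$ lie in $E$. With $\beta=\nu(F_1)/2\in[0,\varepsilon]$, we have $\nu(F_2)=\varepsilon-\beta$ and $\nu(F_1\cup F_2)=\varepsilon+\beta<2/3$.

Let $a$ and $b$ be the $L^2$ norms of $g_0$ and $g_1$, and let $a_i$ and $b_i$ be their $L^2$ norms on $F_i$. Under $t\mapsto t+\pi$, the functions $|g_0|$ and $|g_1|$ are invariant, and $g_0\overline{g_1}$ changes sign. Using orthogonality on $F_0$ and the triangle inequality on $F_1\setminus E$, we get
$$\int_{E^c}|g|^2d\nu\ge a_0^2+b_0^2+\tfrac12(a_1-b_1)^2.\tag{11}$$
We must show that this is at least $\lambda(a^2+b^2)$, where $\lambda=e^{-K\ell\varepsilon}$. Put
$$P=e^{-K\ell_0(\varepsilon+\beta)},\qquad T=e^{-K\ell_0(\varepsilon-\beta)},\qquad Q=e^{-K\ell_1(\varepsilon+\beta)}.$$
The induction hypothesis gives $a_0^2\ge Pa^2$, $a_0^2+a_1^2\ge Ta^2$ and $b_0^2\ge Qb^2$. If $P\ge\lambda$ we are done, because $Q\ge P$.

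**The case $P<\lambda$.** Put
$$X=\frac T\lambda=e^{K(\ell_1\varepsilon+\ell_0\beta)},\qquad Y=\frac Q\lambda=e^{K(\ell_0\varepsilon-\ell_1\beta)},\qquad Z=\frac\lambda P=e^{K(\ell_0\beta-\ell_1\varepsilon)}>1.$$
Since $\beta\le\varepsilon$, we have $X,Y\ge Z$ and $XY/Z\ge1/\lambda$. Therefore
$$(X-1)(Y-1)=(Z-1)\Big(\frac{XY}Z-1\Big)+\frac{(X-Z)(Y-Z)}Z\ge\Big(1-\frac1Z\Big)\Big(\frac1\lambda-1\Big).$$
Multiplying by $\lambda^2$ gives $(T-\lambda)(Q-\lambda)\ge(\lambda-P)(1-\lambda)$. Define
$$\omega=\frac{\lambda-P}{T-P}\in(0,1),\qquad\kappa=\frac{Q-\lambda}{1-Q}>0.$$
In these terms, the last inequality says that $1/\omega\ge2+1/\kappa$.

Since $\lambda=(1-\omega)P+\omega T$, we have $a_0^2\ge\lambda a^2-\omega a_1^2$. Since $b_1^2\le(1-Q)b^2$, we have $b_0^2\ge\lambda b^2+\kappa b_1^2$. Finally, by Cauchy–Schwarz,
$$\tfrac12(a_1-b_1)^2+\kappa b_1^2\ge\frac{a_1^2}{2+1/\kappa}\ge\omega a_1^2.$$
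Substituting these three bounds into (11) completes the induction. ∎

## E Omitted proofs

### E.1 Proof of Lemma 5.1

Let $p=\varphi(y-f(t))$ and $p'=\varphi(y-f'(t))$, with total masses $\alpha$ and $\alpha'$ under $\mu$. Put $s=\log(p/p')=(f-f')\big(y-\frac{f+f'}2\big)$. We use $\alpha\log(\alpha/\alpha')\ge\alpha-\alpha'$ and $s-1+e^{-s}\le\frac{s^2}2(1+e^{-s})$. These give
$$\alpha\,\mathrm{KL}(q_x\|q_{x'})=\int ps\,d\mu-\alpha\log\frac\alpha{\alpha'}\le\int p\,(s-1+e^{-s})\,d\mu\le\int\frac{s^2}2(p+p')\,d\mu.$$
Now bound $|s|$ by $|f-f'|(\tau+|f|+|f'|)$, integrate over $y$, and apply (2). ∎

### E.2 Proof of Lemma 5.2

Let $T_{2D}$ be the Chebyshev polynomial of degree $2D$, and put
$$g(t)=T_{2D}\Big(\frac{\cos(t/2)}{\cos(b/2)}\Big).$$
Since $T_{2D}$ is even, $g$ is a cosine polynomial of degree $D$. The argument of $T_{2D}$ is at least $1$ for $|t|\le b$, and it lies in $[0,1]$ for $b\le|t|\le\pi$. This gives the two pointwise bounds.

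Next, $\operatorname{arcosh}(\sec s)=\int_0^s\sec u\,du\ge s$ for $0\le s<\pi/2$. Hence $g(0)\ge\cosh(Db)\ge e^{Db}/2$. Each of the $2D+1$ complex Fourier coefficients of $g$ is at most $\|g\|_1$ in absolute value, so $g(0)\le(2D+1)\|g\|_1$. The norm bound follows. ∎
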